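# A resolution limit for description length reconstruction of hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent hyperedges can be reconstructed from a pairwise network by weighing the compression each one provides against the cost of specifying it. Zang, Zhang and Kirkley recently introduced such an objective and proved it asymptotically optimal in a single-interaction setting. Here we determine its global minimizer when the number of random hyperedges is proportional to the number of nodes $N$, and find a resolution limit. For a fixed size distribution with exponential tails, as in their synthetic benchmark, the minimizer fuses the interactions in large components into hyperedges of size $(\ln N)^{1+o(1)}$. For a fixed projection density and a common size $s$ with $(\ln\ln N)^2\ll s=O(\sqrt{\ln N})$, it recovers almost all hyperedges above an explicit threshold of order $\sqrt{\ln N}$ and almost none below. Below the threshold it fuses two, three, four or more hyperedges at a time, through an infinite sequence of sharp transitions. Adding one term to the code restores almost exact recovery for every diverging $s=O(\sqrt{\ln N})$.

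## I. Introduction

Many networks record pairs of units even though the underlying interactions take place in groups. The minimum description length (MDL) principle offers a way to choose among the many hypergraphs that could explain such a network [1–3]. The objective of Zang, Zhang and Kirkley [1] allows incomplete projections and hyperedges of any size. It is a sum of separate terms, a gain minus a cost for each hyperedge, which makes local search fast. For one planted interaction of known, growing size, and under regularity conditions on the densities, they prove that it attains the information limit at leading order. For many interactions, their simulations show that a hyperedge is usually recovered when its gain exceeds its cost.

Statistical limits for many interactions are known for uniform hypergraphs of bounded order [4–6], with achievability results for mixed orders [7]. In the sparse setting considered here, fully observed hyperedges of bounded size can be read off from the cliques of the graph. These results do not say what a particular objective returns.

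In community detection, the preferences of an objective are constrained by its resolution limit. Modularity can merge groups with fewer than order $\sqrt m$ of the network's $m$ edges [8]. Description lengths for block models resolve groups of order $\sqrt N$ nodes [9], or order $\ln N$ with a hierarchical code [10]. Closest to our work, Kawamoto and Rosvall [11] compared partitions before and after a single merge, and found a limit for the map equation that is logarithmic in the cut size. To our knowledge, no resolution limit has been established for hypergraph reconstruction.

Here we ask which hypergraph minimizes the objective of Ref. [1] when a linear number of interactions overlap at random. We optimize over all hypergraphs and all assignments of edges to hyperedges. For fixed size distributions with exponential tails, we show that the inferred size in large components is set by $\ln N$. For a common size in the range $(\ln\ln N)^2\ll s=O(\sqrt{\ln N})$, we find exactly how many planted hyperedges are fused, away from the transition points. Recovery can therefore fail even when the gain–cost ratio of almost every planted hyperedge diverges. We trace the failure to the way the set of hyperedges is coded, and prove that a standard correction restores recovery for diverging sizes $s=O(\sqrt{\ln N})$.

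## II. Detection objective

### A. Description length

We use natural logarithms and write $\ell=\ln N$ and $P_n=\binom n2$. Let $G$ have $N$ nodes, $m$ edges and density $\rho=m/P_N$, and put $\gamma=\rho N$.

A *description* consists of a set $H$ of hyperedges and an ownership assignment. Each edge of $G$ is owned either by the background or by one hyperedge containing it. A hyperedge $h$ must have $n_h\ge3$ nodes and own $e_h\ge\rho P_{n_h}$ edges. The objective of Ref. [1] is $L=L_{\rm base}-F$, where $L_{\rm base}$ depends only on $G$ and

$$
F=\sum_{h\in H}f(n_h,e_h),\qquad
f(n,e)=P_nD_{\rm KL}\Big(\frac e{P_n}\Big\|\rho\Big)-\ln\binom Nn-\ln\frac{n(n-1)(N-1)}N. \tag{1}
$$

The first term of $f$ is the gain, and the two subtracted terms are the cost. We write $\hat H$ for the hypergraph of a minimizer.

### B. Planted hypergraphs

Fix $\kappa>0$ and plant $K=\lfloor\kappa N\rfloor$ independent hyperedges $H^\star=\{h_1,\dots,h_K\}$. Hyperedge $h_k$ is a uniformly random set of $s_k\ge2$ nodes. Its projection $G_k$ contains each internal pair independently with probability $p_k>0$, and we observe $G=\bigcup_kG_k$. We study two regimes.

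- **Benchmark regime.** The pairs $(s_k,p_k)$ follow a fixed law, truncated to $s_k\le N$, and $s_k$ has a finite exponential moment. This includes the geometric sizes and uniform densities of Ref. [1].
- **Uniform regime.** Every hyperedge has density $c\in(0,1]$ and size $s$, where $c$ is fixed, $s\to\infty$ and $s=O(\sqrt\ell)$. We write $P=P_s$.

A statement holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$. Constants may depend on the fixed parameters.

### C. Why fusion compresses

A node shared by two hyperedges is paid for twice. Fusing the hyperedges saves about $\ln N$, while the gain lost by diluting their density does not grow with $N$. For two fully observed four-node hyperedges sharing one node, Eq. (1) gives

$$
f(7,12)-2f(4,6)\ge\ln(30N)-\ln\frac{7^{21}}{4^{12}\,3^{9}}. \tag{2}
$$

The right side is positive for $N\ge56{,}400$, slightly beyond the largest synthetic networks of Ref. [1]. Such a comparison does not identify the minimizer, which could also split hyperedges, exchange edges between them, or exploit long cycles. Our results account for all of these possibilities.

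## III. Results

### A. Fixed size distributions

Call a component of $G$ *large* if it has more than $\ell$ edges. This includes the giant component when there is one (see Ref. [12] for conditions). A *planted block* is a maximal 2-connected subgraph, with at least three nodes, of some $G_k$.

Choose a size cutoff $\sigma\to\infty$ with $\sigma=O(\ln\ell)$ and $\mathbb E[s_k^2\mathbf 1\{s_k>\sigma\}]\le1/\ell$. A large multiple of $\ln\ell$ always works. For bounded sizes, $\sigma$ may diverge arbitrarily slowly.

**Proposition 1.** *In the benchmark regime, w.h.p. every minimizer of $L$ has the following properties.*

*(a) It has at most $O(N\ln\sigma/\ln N)$ more hyperedges than $G$ has components containing a cycle. Only $O(N\ln\sigma/\ln N)$ of its hyperedges meet a large component.*

*(b) Given any sequence $A\to\infty$, all but $o(N)$ of the planted blocks in large components are each owned entirely by one hyperedge, of size between $\sigma^{-A}\ln N$ and $\sigma^A\ln N$.*

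For slowly diverging $A$, the sizes in (b) are $(\ln N)^{1+o(1)}$. By (a), a one-to-one matching of planted to inferred hyperedges, as used for evaluation in Ref. [1], gives positive overlap to only $o(N)$ of the planted hyperedges contained in large components.

*Outline.* A connected hyperedge with $n$ nodes and $R$ independent cycles saves about $(R-1)\ln(N/n)$. Each hyperedge thus pays $\ln N$, and each cycle pays $\ln n$. The total is smallest when hyperedges hold order $\ln N$ cycles. Appendices A and B give the proof.

### B. A sharp resolution threshold

Call an inferred hyperedge a *$t$-fusion* if its node set is the union of $t$ planted hyperedges and it owns exactly their edges. A 1-fusion is a correctly recovered hyperedge. With $\mathcal H$ the binary entropy, define

$$
\zeta(t)=t\,\mathcal H(c/t),\qquad \tau_0=\infty,\qquad \tau_t=\frac1{t(t+1)[\zeta(t+1)-\zeta(t)]}. \tag{3}
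$$

Appendix C shows that $\tau_t$ decreases strictly to zero.

**Proposition 2.** *In the uniform regime, suppose that $s/(\ln\ln N)^2\to\infty$ and $P/\ln N\to\tau\in[0,\infty)$. W.h.p. every minimizer of $L$ has the following properties.*

*(a) If $\tau>\tau_1$, then $|\hat H\triangle H^\star|=o(K)$. If $\tau<\tau_1$, then $|\hat H\cap H^\star|=o(K)$.*

*(b) If $\tau_t<\tau<\tau_{t-1}$, then all but $o(K)$ planted hyperedges are members of $t$-fusions, and all but $o(K)$ inferred hyperedges are $t$-fusions.*

*(c) If $\tau=0$, then all but $o(K)$ planted hyperedges are members of fusions that have $(1+o(1))\ln N/(cP)$ members and own $(1+o(1))\ln N$ edges.*

The resolution threshold is therefore

$$
\binom s2\big[4\mathcal H(c/2)-2\mathcal H(c)\big]\sim\ln N. \tag{4}
$$

For fully observed hyperedges it lies at $s\sim\sqrt{\tfrac12\log_2N}$, and the first transitions are $\tau_1\approx0.361$, $\tau_2\approx0.319$ and $\tau_3\approx0.245$. A typical planted hyperedge has gain–cost ratio asymptotic to $cs/2$, which diverges on both sides of the threshold. In part (c), the leading number of edges per inferred hyperedge is independent of $\kappa$, $c$ and $s$.

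*Outline.* Up to terms that do not depend on $t$, a $t$-fusion costs $\ln N/t+P\zeta(t)$ per member. We construct a description that uses the best $t$ almost everywhere. We then show that breaking planted hyperedges or using long cycles cannot improve on it at this order. Appendix C gives the proof.

The proofs use only the order of magnitude of $\gamma$. Both propositions therefore remain true when the background density is rescaled by a fixed factor, as proposed in Ref. [1].

### C. Removing the limit

The prior behind Eq. (1) expects fewer than one hyperedge. A code that adapts to the number of hyperedges first sends $j=|H|$ with probability $1/[(j+1)(j+2)]$, and then sends the hyperedges without their order. This gives

$$
L^\circ=L-\ln|H|!+\ln\big[(|H|+1)(|H|+2)\big]. \tag{5}
$$

Factorial terms of this kind are standard and appear in the prior of Young, Petri and Peixoto [2]. Local moves remain cheap to evaluate, since the only additional quantity needed is the current number of hyperedges.

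**Proposition 3.** *W.h.p. every minimizer of $L^\circ$ has the following properties.*

*(a) Throughout the uniform regime, however slowly $s$ diverges, $|\hat H\triangle H^\star|=o(K)$.*

*(b) In the benchmark regime, given any sequence $A\to\infty$, all but $o(N)$ planted blocks are each owned entirely by one hyperedge with at most $A$ nodes.*

Part (a) is proved in Appendix C and part (b) in Appendix B. Part (a) shows that the threshold of Eq. (4) comes from the code, since the data permit recovery on both sides of it.

## IV. Conclusion

We have shown that an objective that is optimal for one interaction can lose almost every interaction when many coexist. At linear load, the code of Ref. [1] overcharges each hyperedge by about $\ln N$, and its minimizer reduces this charge by fusing neighbors. Coding the hyperedges as an unordered set of known cardinality removes the charge at leading order.

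Our statements are asymptotic and concern global minimizers. The scales involved grow slowly, so the results do not conflict with the simulations of Ref. [1], and we make no claim about the output of its local search. For Eq. (1), we have not treated diverging sizes outside the range of Proposition 2. For fixed sizes, Proposition 3 bounds the inferred sizes but does not assert exact recovery. Loads $K\gg N$, where short cycles of hyperedges become common, are a natural next case.

## References

1. Y. Zang, Y. Zhang and A. Kirkley, Scalable detection of higher-order interactions in network data, arXiv:2609.33635 (2026).
2. J.-G. Young, G. Petri and T. P. Peixoto, Hypergraph reconstruction from network data, Commun. Phys. **4**, 135 (2021).
3. A. E. Wegner and S. C. Olhede, Nonparametric inference of higher order interaction patterns in networks, Commun. Phys. **7** (2024).
4. G. Bresler, C. Guo and Y. Polyanskiy, Thresholds for reconstruction of random hypergraphs from graph projections, Proc. Mach. Learn. Res. **247**, 632 (2024).
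5. G. Bresler, C. Guo, Y. Polyanskiy and A. Yao, Partial and exact recovery of a random hypergraph from its graph projection, arXiv:2502.14988 (2025).
6. S. Gong, Z. Li and Q. Xu, Detection and reconstruction of a random hypergraph from noisy graph projection, arXiv:2506.17527 (2025).
7. A. Morgan and C. Guo, Achievability of heterogeneous hypergraph recovery from its graph projection, arXiv:2603.01268 (2026).
8. S. Fortunato and M. Barthélemy, Resolution limit in community detection, Proc. Natl. Acad. Sci. USA **104**, 36 (2007).
9. T. P. Peixoto, Parsimonious module inference in large networks, Phys. Rev. Lett. **110**, 148701 (2013).
10. T. P. Peixoto, Hierarchical block structures and high-resolution model selection in large networks, Phys. Rev. X **4**, 011047 (2014).
11. T. Kawamoto and M. Rosvall, Estimating the resolution limit of the map equation in community detection, Phys. Rev. E **91**, 012809 (2015).
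12. M. Bloznelis and L. Leskelä, Clustering and percolation on superpositions of Bernoulli random graphs, Random Struct. Algorithms **63**, 283 (2023).
13. I. Ben-Eliezer, M. Krivelevich and B. Sudakov, Long cycles in subgraphs of (pseudo)random directed graphs, J. Graph Theory **70**, 284 (2012).

## Appendix A: Bounds valid for every description

### 1. Setting

W.h.p. $m=\Theta(N)$ and $\gamma=\Theta(1)$ in the benchmark regime, while $m\sim cKP$ and $\gamma=\Theta(s^2)$ in the uniform regime. An edge generated more than once is counted only in the first $G_k$ that generates it.

The *rank* of a graph is the dimension of its cycle space, equal to edges minus nodes plus components. An *atom* is a component of some $G_k$ with at least one edge. Let $r$ be the total rank of the atoms.

Fix a description, and view each $h\in H$ as the graph formed by its nodes and its owned edges. For each $k$, the edges of $G_k$ owned by $h$ split into connected subgraphs, which we call *pieces*. A piece $p$ has $n_p\ge2$ nodes. We use the following quantities:

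- $R_h$ is the total rank of the pieces of $h$.
- $\omega_h=\sum_p(n_p-1)=e_h-R_h\ge1$, and $\omega=\sum_h\omega_h$.
- $q_h$ is the number of components of $h$, including isolated nodes.
- $x_h=\omega_h-n_h+q_h\ge0$ is the rank of the bipartite incidence graph between the pieces and nodes of $h$.

These definitions give

$$
e_h-n_h=R_h+x_h-q_h. \tag{A1}
$$

Let $\delta_k$ be the rank of $G_k$ minus the total rank of its pieces, and put $\delta=\sum_k\delta_k=r-\sum_hR_h$. Then $\delta_k$ is the codimension of the span of the pieces' cycle spaces in the cycle space of $G_k$.

Call a cycle of $G_k$ *broken* if it does not lie in one piece. A family of broken cycles that are node-disjoint, or that lie in distinct blocks, has at most $\delta_k$ members. Indeed, every even subgraph of their union consists of whole cycles of the family. If a nonempty sum of them lay in the span, each summand would therefore lie in one piece.

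Any two edges of a block lie on a common cycle. Hence at most $\delta_k$ planted blocks of $G_k$ fail to lie in one piece.

### 2. Cycles through several hyperedges

The following is a weighted form of the usual first moment bound on dense subgraphs. Define $g_h=P_{n_h}D_{\rm KL}(e_h/P_{n_h}\|\rho)-e_h\ln(N/n_h)$. The non-edge term of the divergence is nonpositive and $P_n\ge n^2/3$, so

$$
g_h\le e_h\ln\frac{3e_h}{\gamma n_h}. \tag{A2}
$$

**Lemma 1.** *Let $b$ be any diverging sequence in the benchmark regime, and let $b=s^2$ in the uniform regime. W.h.p. every description satisfies*

$$
\sum_hx_h\ln\frac N{n_h}\le N+O(\omega\ln b), \tag{A3}
$$

$$
F\le\sum_h\Big[(R_h-q_h)\ln\frac N{n_h}+g_h\Big]+N+O(\omega\ln b). \tag{A4}
$$

*Proof.* **Step 1.** For a set $S$ of $n\ge2$ nodes, put $\omega(S)=\sum_k(|h_k\cap S|-1)_+$ and $\theta_n=\max\{1,N/(nb)\}$. If $\theta_n>1$ and $N$ is large,

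$$
\mathbb E\,\theta_n^{(|h_k\cap S|-1)_+}\le1+\sum_{i\ge2}\mathbb E\binom{s_k}i\Big(\frac nN\Big)^i\theta_n^{i-1}\le1+\frac nN\,\frac{\mathbb E[s_k^2\exp(s_k/b)]}{2b}\le1+\frac nN.
$$

Thus $\mathbb E\,\theta_n^{\omega(S)}\le\exp(\kappa n)$ for all $n$. Since $\binom Nn(n/N)^n\le\exp(n)$, the sum

$$
W=\sum_{n\ge2}\sum_{|S|=n}n^2\,\theta_n^{\omega(S)}(n/N)^n\exp[-(\kappa+4)n]
$$

has mean less than one. By Markov's inequality, $W\le b$ w.h.p.

**Step 2.** Let $J$ run over the components, with at least one edge, of all hyperedges in a description. Define $n_J$, $\omega_J$ and $x_J$ as above, and let $S_J$ be the node set of $J$. Pieces of $J$ from the same $G_k$ are node-disjoint, so $\omega(S_J)\ge\omega_J=n_J-1+x_J$. Put

$$
y_J=x_J\ln(N/n_J)-\omega_J\ln b-(\kappa+4)n_J.
$$

The components are edge-disjoint, so at most $n^2$ of them share a node set of size $n$. It follows that $\sum_J\exp(y_J)\le NW\le Nb$. Summing the inequality $y\le\exp(y)/b+\ln b$ gives $\sum_Jy_J\le N+\omega\ln b$. Since $n_J\le2\omega_J$, and $n_J\le n_h$ for a component of $h$, this proves Eq. (A3).

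**Step 3.** The cost of $h$ is at least $n_h\ln(N/n_h)$, so $f(n_h,e_h)\le(e_h-n_h)\ln(N/n_h)+g_h$. Equations (A1) and (A3) now give Eq. (A4). ∎

### 3. Elementary bounds

Let $\mathcal E(a,a')=(a+a')\,\mathcal H(a/(a+a'))$. This function is homogeneous of degree one and nondecreasing in each argument. The gain can be written as

$$
P_nD_{\rm KL}(e/P_n\|\rho)=e(\ell-\ln\gamma)-\mathcal E(e,P_n-e)+(P_n-e)\ln\frac1{1-\rho}. \tag{A5}
$$

**Lemma 2.** *The following hold w.h.p.*

*(i) Edge-disjoint subgraphs of $G$ with $n_i$ nodes and $e_i$ edges satisfy $\sum_ie_i^2/n_i\le\sum_vd_v^2$, where $d_v$ is the degree in $G$.*

*(ii) Mark $q'\ge1$ components of a hyperedge $h$, including all its isolated nodes. Then $q'\ln(N/n_h)\ge\ell-2\omega_h$, except for $O(1)$ hyperedges in any description.*

*(iii) A connected union of atoms with $n\le\ell^{O(1)}$ nodes, $e$ edges and total atom rank $R\ge1$ is an admissible hyperedge, and*

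$$
f(n,e)\ge(R-1)\ell-e\ln\gamma-\mathcal E(e,P_n-e). \tag{A6}
$$

*In the benchmark regime it also satisfies*

$$
f(n,e)\ge(R-1)\ln(N/n)-O(e). \tag{A7}
$$

*Proof.* For (i), apply the Cauchy–Schwarz inequality to the degrees in each subgraph. The degrees of a node $v$ in the different subgraphs sum to at most $d_v$.

For (ii), a hyperedge with more than $N/3$ nodes owns $\Omega(m)$ edges, so there are $O(1)$ of these. For the others, $\ln(N/n_h)\ge1$. Each unmarked component contains a piece, so $n_h\le q'+2\omega_h\le q'(1+2\omega_h)$. Hence $\ln n_h\le q'-1+2\omega_h$, which gives the claim.

For (iii), admissibility holds because $\rho P_n<1$, and Eq. (A1) gives $e-n\ge R-1\ge0$. The cost is at most $n\ell$, so Eq. (A5) gives Eq. (A6). The cost is also at most $n\ln(N/n)+3n$. The gain is at least $e\ln[e/(\rho P_n)]-e\ge e\ln[2N/(\gamma n)]-e$. These two bounds give Eq. (A7). ∎

Our constructions for $L$ may list a node set twice. Pooling the edges in one copy only increases $F$, because the gain is convex in $e$, vanishes at $e=\rho P_n$ and increases beyond it. Our constructions for $L^\circ$ use single atoms of positive rank. Their node sets are distinct w.h.p., since w.h.p. no two planted hyperedges share three nodes.

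## Appendix B: The benchmark regime

### 1. Proof of Proposition 1

For a component $C$ of $G$, let $e_C$ be its number of edges and $r_C$ the total rank of its atoms. Put $w_C=\min\{e_C,\ell\}$. Sums over $C$ run over components with $r_C\ge1$. We compare every description with

$$
\Phi=\sum_C(r_C-1)\ln(N/w_C).
$$

Since $\mathbb E\,d_v^2=O(1)$, Markov's inequality gives w.h.p.

$$
\sum_vd_v^2\le N\ln\sigma,\qquad\sum_ks_k^2\mathbf 1\{s_k>\sigma\}\le N\ln\sigma/\ell. \tag{B1}
$$

**Step 1 (construction).** Send every atom with more than $\sigma$ nodes to the background. By Eq. (B1), this removes rank $O(N\ln\sigma/\ell)$ and creates $O(N\ln\sigma/\ell)$ additional components.

We partition each remaining component by a standard tree-cutting procedure. Root a spanning tree of its atom–node incidence graph at a node. Repeatedly choose a deepest tree vertex whose subtree contains atoms with at least $\ell$ edges in total.

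- If the vertex is an atom, remove its subtree as one group. The group has at most $\sigma^2+\sigma\ell$ edges.
- If the vertex is a node, remove a collection of its child subtrees with between $\ell$ and $2\ell$ edges as one group.

When fewer than $\ell$ edges remain, they form a last group. Every group is a connected union of atoms, and a group inside $C$ has at most $2\sigma w_C$ edges. Beyond one group per component of $G$, there are at most $m/\ell+O(N\ln\sigma/\ell)$ groups.

Make each group of positive atom rank a hyperedge. By Eq. (A7), a group inside $C$ contributes at least $(R-1)\ln[N/(2\sigma w_C)]-O(e)$. This also holds for groups with $R=0$, which contribute zero. Summing gives

$$
\max F\ge\Phi-O(N\ln\sigma). \tag{B2}
$$

**Step 2 (upper bound).** In an arbitrary description, call a component $J$ of a hyperedge a *core* if its pieces have total rank $R_J\ge1$. Let $\bar n_J\ge n_J$ be the size of the hyperedge containing $J$. Let $K_0$ count the hyperedges having a component that is not a core.

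Apply Eq. (A4) with $b=\sigma$. Equations (A2) and (B1) and Lemma 2(i) give $\sum_hg_h\le O(N\ln\sigma)$. Marking the components that are not cores in Lemma 2(ii), we obtain

$$
F\le\sum_{J\text{ core}}(R_J-1)\ln(N/\bar n_J)-K_0\ell+O(N\ln\sigma). \tag{B3}
$$

Suppose $C$ contains $Q_C$ cores and loses rank $\delta_C=r_C-\sum_{J\subseteq C}R_J$. Put $u_C=Q_C+\delta_C\ge1$. The cores in $C$ contribute exactly

$$
(r_C-u_C)\ln(N/w_C)-\sum_{J\subseteq C}(R_J-1)\ln(\bar n_J/w_C)
$$

to Eq. (B3). Write $\ln^+$ for the positive part of the logarithm. Since $\ln^+y\le0.4y$,

$$
R_J\ln^+\frac{w_C}{\bar n_J}\le R_J\ln^+\frac{w_C}{4R_J}+R_J\ln^+\frac{4R_J}{n_J}\le\frac{w_C}{10}+\frac{2e_J^2}{n_J}.
$$

We also have $-\ln y=-|\ln y|+2\ln^+(1/y)$ and $Q_Cw_C\le(u_C-1)\ell+e_C$. Combining these facts with Lemma 2(i) gives

$$
F\le\Phi-\frac\ell2\Big[K_0+\sum_C(u_C-1)\Big]-\sum_C\sum_{J\subseteq C}(R_J-1)\Big|\ln\frac{\bar n_J}{w_C}\Big|+O(N\ln\sigma). \tag{B4}
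$$

**Conclusion.** For a minimizer, Eqs. (B2) and (B4) force each of the two subtracted terms to be $O(N\ln\sigma)$. The first claim of (a) follows from $|\hat H|\le K_0+\sum_Cu_C$.

There are at most $m/\ell$ large components, so the sum of $u_C$ over them is $O(N\ln\sigma/\ell)$. A hyperedge meeting a large component either has a core there or is counted by $K_0$. This proves the second claim of (a).

In large components, all but $o(N)$ planted blocks lie in one piece, because the lost rank there is $o(N)$. A core contains at most $R_J$ such blocks. In large components $w_C=\ell$, so by Eq. (B4) the cores with $|\ln(\bar n_J/\ell)|>A\ln\sigma$ have total rank $O(N/A)+O(N\ln\sigma/\ell)=o(N)$. This proves (b). ∎

### 2. Proof of Proposition 3(b)

We may assume $A\le N$. Choose $b$ with $\ln b=\sqrt{\ln A}$, so that $\sum_vd_v^2\le N\ln b$ w.h.p. Write $F^\circ=L_{\rm base}-L^\circ$. Every description satisfies

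$$
|H|\ell-N\le\ln|H|!\le|H|\ln m. \tag{B5}
$$

Make each atom of positive rank a hyperedge. W.h.p. $\max_ks_k=O(\ell)$ and $\sum_ks_k^3=O(N)$, so Eqs. (A7) and (B5) give $\max F^\circ\ge r\ell-O(N)$.

For an arbitrary description, use Eqs. (A2), (A4) and (B5), with Lemma 2(i) and with every component marked in Lemma 2(ii). This gives

$$
F^\circ\le r\ell-\delta\ell-\sum_hR_h\ln n_h+O(N\ln b).
$$

A minimizer therefore has $\delta=o(N)$, so all but $o(N)$ planted blocks lie in one piece. Its hyperedges with more than $A$ nodes have $\sum R_h=O(N\ln b/\ln A)=o(N)$, so they contain only $o(N)$ of those blocks. ∎

## Appendix C: The uniform regime

We prove Propositions 2 and 3(a) together. Set $\nu=\ell$ for the objective $L$ and $\nu=0$ for $L^\circ$. Let $F_\nu$ be the corresponding saving, $F$ or $F^\circ$, and define

$$
\varphi(t)=\frac\nu t+P\zeta(t),\qquad\varphi^\star=\min_{t\in\{1,2,\dots\}}\varphi(t),\qquad U=r\ell-m\ln\gamma,\qquad Z=\ln(s+\nu).
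$$

In both cases the hypotheses give $Z=o(\sqrt s)$ and $Z=O(\ln\ell)$.

**Step 1 (the function $\zeta$).** With $u=1/t$, the series for the entropy gives

$$
\zeta(t)=c\ln\frac tc+c-\sum_{i\ge2}\frac{c^iu^{i-1}}{i(i-1)}, \tag{C1}
$$

where the sum lies in $[0,c/t]$. Thus $\zeta(t+1)-\zeta(t)\ge c\ln(1+1/t)$, and $\tau_t\to0$.

The sequence $\tau_t$ decreases strictly exactly when $\zeta$ is strictly convex as a function on the points $u=1,1/2,1/3,\dots$. Each subtracted power of $u$ is convex, and its coefficient in $\zeta/c$ increases with $c$. It therefore suffices to take $c=1$. For $u\le1/2$,

$$
\frac{d^2\zeta}{du^2}=u^{-2}-\sum_{i\ge3}\Big(1-\frac2i\Big)u^{i-3}\ge2.
$$

The remaining comparison is $1/\tau_1=4\ln2<6\ln(27/16)=1/\tau_2$.

Evaluating $\varphi$ at $t=1$ and at $t=\max\{1,\lceil\nu/P\rceil\}$, and using Eq. (C1), gives for large $N$

$$
\varphi^\star+P=O(\ell),\qquad\varphi^\star+P\le2PZ,\qquad\varphi(t)\le\varphi^\star+P\ \Longrightarrow\ t=O(1+\nu/P). \tag{C2}
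$$

We also need a perturbation estimate. Suppose $\ln t=O(Z)$, $a=tP[c+O(s^{-1/2})]$ and $a'=tP[t-c+O(ts^{-1/2})]\ge0$. Then, uniformly,

$$
\mathcal E(a,a')=tP[\zeta(t)+o(1)]. \tag{C3}
$$

To see this, use homogeneity and $\mathcal E(c,t-c)=\zeta(t)$. For $t=1$ the claim follows by continuity. For $t\ge2$ the two partial derivatives are $O(\ln t)$ and $O(1/t)$, so the error in the bracket is $O(Z/\sqrt s)$.

**Step 2 (planted hyperedges are hard to break).** Call $h_k$ *good* if:

1. its sampled projection has $cP\pm s^{3/2}$ edges;
2. every two of its nodes have at least $c^2s/2$ common neighbors in that projection;
3. it shares at most one node with every other planted hyperedge.

The first two conditions fail with probability $\exp(-\Omega(s))$, and the third with probability $O(s^4/N)$. W.h.p. the number of bad hyperedges is therefore $K_{\rm bad}\le K\exp(-\Omega(s))$. In particular,

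$$
(P+\nu)K_{\rm bad}=o(K). \tag{C4}
$$

Suppose $h_k$ is good and $\delta_k\le c^2s/20$. Take a maximal family of node-disjoint broken cycles of length at most six, and let $X$ be their node set. By Appendix A, $|X|\le6\delta_k$.

By condition 2, any two edges of $G_k-X$ lie on a common cycle of length four or six that avoids $X$. By maximality this cycle is not broken. Hence one piece contains all of $G_k-X$, which misses at most $6\delta_k$ nodes and $6s\delta_k$ edges of $G_k$. We draw two consequences.

- If $h_k$ is good and $\delta_k\le\sqrt s$, it has a *main piece* with at least $s-6\sqrt s$ nodes and $cP-7s^{3/2}$ edges. If $\delta_k=0$, this piece is all of $G_k$.
- If $h_k$ is good and $\delta_k\ge1$, it has $O(\delta_k)$ pieces. Indeed, its pieces satisfy $\sum_p(n_p-1)\le s-1+\delta_k$. This suffices when $\delta_k>c^2s/20$, and otherwise we subtract the piece just found.

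**Step 3 (construction).** We show that w.h.p.

$$
\max F_\nu\ge U-K\varphi^\star-o(m). \tag{C5}
$$

For $\nu=0$ we have $\varphi^\star=\varphi(1)$. Make each atom of positive rank a hyperedge. The atoms of a bad hyperedge contribute at most $P$ in total to the entropy terms. Equations (A6), (B5) and (C3) then give Eq. (C5).

For $\nu=\ell$, let $t^\star$ minimize $\varphi$ and put $j=\lceil2(K+N)/s\rceil$. The probability that some $j$ planted hyperedges cover at most $N/2$ nodes is at most $2^{K+N-sj}=o(1)$. Thus w.h.p. any two families of $j$ planted hyperedges have a node in common.

Split the indices into two fixed halves. In each half, form the intersection graph of the hyperedges satisfying conditions 1 and 2. This graph has a path missing fewer than $2j$ vertices, by the depth-first search argument of Ref. [13]. The search stack is always a path, and no edge joins a finished vertex to an unvisited one. At the moment when these two sets have equal size, each has fewer than $j$ members.

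Cut each path into segments of $t^\star$ hyperedges, leaving $O(K/s)$ hyperedges over. Attach each leftover hyperedge to a segment of the other half that it meets. Those segments cover more than $N/2$ nodes and are independent of its node set. The expected number of hyperedges that cannot be attached is therefore at most $K2^{-s}$.

W.h.p. every node lies in at most $\ell^2$ planted hyperedges, so each resulting cluster has $t\le\ell^{O(1)}$ members. Discard the clusters with a member violating condition 3, of which there are at most $\ell^{O(1)}$ w.h.p. Altogether $o(K/\ell)$ planted hyperedges are omitted, and their total rank is $o(m/\ell)$.

Make each remaining cluster a hyperedge. By Eqs. (A6) and (C3), a cluster with $t$ members contributes at least

$$
R\ell-e\ln\gamma-t\varphi(t)-o(tP).
$$

The segments alone have $\sum t\varphi(t)\le K\varphi^\star$. By Eq. (C1), each attachment adds $O(PZ)$, for a total of $O(KPZ/s)=o(m)$. This proves Eq. (C5).

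**Step 4 (upper bound).** Fix any description. Call an error *negligible* if it is $o(m)+o(\delta\ell)$, uniformly over descriptions. If the background owns $m_0$ edges, then

$$
\omega+m_0=m-r+\delta\le Ks+\delta.
$$

Hence $N$ and $(\omega+m_0)Z$ are negligible. Equations (A4) and (B5), with $|H|\le\omega$ and $\ln m\le\ell+O(Z)$, give

$$
F_\nu\le U-\delta\ell-\sum_h\Psi_h+\text{negligible}, \tag{C6}
$$

where

$$
\Psi_h=\nu+\Big[q_h\ln\frac N{n_h}-\ell\Big]+\big[R_h\ln n_h-g_h-e_h\ln\gamma\big].
$$

Let $t_h$ be the number of main pieces in $h$. Call $h$ *small* if $\ln n_h\le(6+4/c)Z$.

*Hyperedges that are not small.* Equation (A2) gives

$$
g_h+e_h\ln\gamma\le e_h\ln(3s^5)+\frac{e_h^2}{s^5n_h}\le6Z(R_h+\omega_h)+\frac{e_h^2}{s^5n_h}.
$$

Since $\mathbb E\,d_v^2=O(s^4)$, Lemma 2(i) shows that the last terms sum to at most $N$ w.h.p. Every main piece has rank at least $cP/2$. Lemma 2(ii) and Eq. (C2) now give, up to errors with negligible sum,

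$$
\Psi_h\ge\frac4cZR_h\ge t_h(\varphi^\star+P). \tag{C7}
$$

*Small hyperedges.* Here $\ln(N/n_h)\ge\ell/2$, and the last term of Eq. (A5) is at most one. Substitution gives

$$
\Psi_h\ge\nu+\mathcal E(e_h,P_{n_h}-e_h)+(q_h-1)\ell/2-O(\omega_hZ). \tag{C8}
$$

Call a small hyperedge *regular* if $x_h<t_h$. Consider one with $t=t_h$, and let $S$ be the union of the node sets of its main pieces. Every subgraph of its incidence graph has rank at most $x_h$. Applying this to the main pieces gives

$$
|S|\ge\sum_{p\text{ main}}(n_p-1)-x_h\ge t(s-6\sqrt s-2).
$$

In particular, $\ln t=O(Z)$.

Suppose each other piece $p$ meets $S$ in $i_p$ nodes. Adding these incidences to the same subgraph gives $\sum_p(i_p-1)_+\le x_h+t<2t$. The other pieces thus have at most $st$ edges inside $S$. It follows that

$$
e_h\ge t(cP-7s^{3/2}),\qquad P_{n_h}-e_h\ge P_{|S|}-t(cP+s^{3/2}+s).
$$

Monotonicity of $\mathcal E$ and Eq. (C3) yield, for every regular hyperedge,

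$$
\nu+\mathcal E(e_h,P_{n_h}-e_h)\ge t_h\varphi(t_h)-o(t_hP). \tag{C9}
$$

*The remaining planted hyperedges.* Equations (C7) and (C9) leave three classes uncounted.

- Those whose main piece lies in a small hyperedge that is not regular number at most $\sum_{h\text{ small}}x_h$. This is $O((N+\omega Z)/\ell)$ by Eq. (A3).
- Good hyperedges without a main piece number at most $\delta/\sqrt s$.
- Bad hyperedges number $K_{\rm bad}$.

By Eqs. (C2) and (C4), each count multiplied by $\varphi^\star+P$ is negligible.

Set $\Delta_k=\varphi(t_h)-\varphi^\star$ if $h_k$ has a main piece in a regular hyperedge $h$, and $\Delta_k=P$ otherwise. Combining Eqs. (C6)–(C9) gives

$$
F_\nu\le U-K\varphi^\star-\frac\ell2\Big[\delta+\sum_{h\text{ small}}(q_h-1)\Big]-\sum_k\Delta_k+o(m). \tag{C10}
$$

**Step 5 (structure of a minimizer).** Equations (C5) and (C10) imply that every minimizer satisfies

$$
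\sum_k\Delta_k=o(KP),\qquad\delta+\sum_{h\text{ small}}(q_h-1)=o(KP/\ell). \tag{C11}
$$

Thus all but $o(K)$ planted hyperedges have a main piece in a regular hyperedge $h$ with

$$
\varphi(t_h)\le\varphi^\star+o(P). \tag{C12}
$$

Call an inferred hyperedge *defective* if it is small and disconnected, or if it contains a piece of some $h_k$ that is bad or has $\delta_k\ge1$. By Step 2 and Eq. (C11), there are at most $o(KP/\ell)+PK_{\rm bad}=o(K)$ defective hyperedges.

By Eq. (C2), a hyperedge satisfying Eq. (C12) has $O(1+\nu/P)$ main pieces. By Eq. (C4) and $P=O(\ell)$, the defective ones among these contain $o(K)$ main pieces in total. A small hyperedge that is not defective is connected and consists of entire good projections, so it is a $t_h$-fusion.

We conclude that all but $o(K)$ planted hyperedges are good members of fusions satisfying Eq. (C12). Every other inferred hyperedge is defective or contains the entire projection of one of the exceptional planted hyperedges. There are therefore only $o(K)$ other inferred hyperedges.

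**Conclusion.** It remains to solve Eq. (C12).

For $\nu=0$, every $t\ge2$ has $\varphi(t)-\varphi(1)\ge P[\zeta(2)-\zeta(1)]$. Hence $t_h=1$, which proves Proposition 3(a).

For $\nu=\ell$,

$$
\varphi(t+1)-\varphi(t)=\frac\ell{t(t+1)}\Big(\frac P{\ell\,\tau_t}-1\Big).
$$

If $\tau_t<\tau<\tau_{t-1}$, then $t$ is the unique minimizer of $\varphi$, with a gap of order $P$. This proves Proposition 2(b) and the first claim of 2(a).

If $\tau<\tau_1$, then $\varphi(1)-\varphi(2)=\Omega(P)$, so $t_h\ge2$. A good member of such a fusion cannot itself belong to $\hat H$, since it would own no edge. This proves the second claim of 2(a).

Finally, let $\tau=0$ and put $y=ctP/\ell$. Equation (C1) gives, uniformly in $t$,

$$
\frac{\varphi(t)}{cP}=\frac{1-o(1)}y+\ln y+\ln\frac\ell{c^2P}+1.
$$

The attainable values of $y$ have spacing tending to zero, and $1/y+\ln y$ has its unique minimum at $y=1$. Equation (C12) therefore forces $t_h=(1+o(1))\ell/(cP)$. Each member has $(1+o(1))cP$ edges, so the fusion owns $(1+o(1))\ell$ edges. This proves Proposition 2(c). ∎
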